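# Almost Quadratic Arithmetic Cost per Scenario for Multi-Stage Stochastic Linear Programs with Fixed Recourse and a Wide Last Period

Claude

*Autonomous unpublished manuscript*

## Abstract

The deterministic equivalent of a multi-stage stochastic linear program has one block for each node of the scenario tree. We bound the number of exact real arithmetic operations that a randomized method needs to solve it to high accuracy. Each block has size at most $n$, and a bound on the data and on an optimal primal-dual pair is given.

Suppose that the last-period matrices are the same in all scenarios, and that the scenarios outnumber the other nodes by a large enough power of $n$. Then $n^{2+\delta}$ operations per scenario suffice, apart from logarithmic factors and a factor equal to the number of periods. Here $\delta>0$ is any constant, and the required power of $n$ depends on it. For arbitrary trees and matrices, the same method takes $n^{\omega+\delta}$ operations per node up to logarithmic factors, where $\omega$ is the matrix multiplication exponent. The best earlier bound known to us is $n^{(\omega+3)/2}$ per node.

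Subject classification: Large scale systems programming; Stochastic programming.

---

In a stochastic linear program with fixed recourse, the last-period subproblems all have the same constraint matrix, and they usually make up nearly all of the problem. Decomposition codes exploit this repetition by trying one optimal basis on many right-hand sides. Birge [1982] traced most of the advantage of his nested decomposition code to that saving.

The saving is not guaranteed, since every scenario may have a different optimal basis. The known worst-case bounds make no use of the repetition. They charge each scenario more than the cost of a dense matrix factorization.

We show that the repetition can be exploited in the worst case. If the last period branches widely enough, the whole multi-stage program can be solved to high accuracy for little more than the cost of one dense matrix-vector product per scenario and period. That is about the price of testing whether a single given basis is feasible. For dense blocks, the total work is almost linear in the number of nonzeros of the deterministic equivalent. No two scenarios need share a basis, and neither independence nor complete recourse is assumed. All our bounds count exact arithmetic operations. They are not bounds on bit complexity.

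Section 1 states the results and reviews earlier work. Section 2 gives a method that keeps one factorization fixed while it updates different variables at different rates. Section 3 implements the method on a tree. Section 4 shows how scenarios with common matrices can share the linear algebra.

## 1. Problem Formulation

Consider a scenario tree with $T$ periods and $V$ nodes. Its $N$ leaves, the scenarios, lie in period $T$. Let $N'=V-N$, and let $v^-$ denote the parent of node $v$. The program is

$$
\begin{aligned}
\min\quad & \sum_v c_v\cdot x_v\\
\text{subject to}\quad & A_vx_v-B_vx_{v^-}\ge \xi_v,\qquad x_v\ge 0\quad\text{for all } v,
\end{aligned}\tag{1}
$$

where the term $B_vx_{v^-}$ is absent at the root. Probabilities are included in the costs $c_v$, and an equation is written as two inequalities. At each node, the number of variables plus the number of constraints is at most $n$.

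Write (1) as $\min\{c\cdot x:\mathcal Ax\ge\xi,\ x\ge0\}$, and let $e$ be the vector of ones. For $0<\varepsilon<1$, an *$\varepsilon$-solution* is a pair $x,\pi\ge0$ such that

$$
\mathcal Ax\ge \xi-\varepsilon e,\qquad \mathcal A^{\top}\pi\le c+\varepsilon e,\qquad c\cdot x-\xi\cdot\pi\le\varepsilon. \tag{2}
$$

We assume throughout that (1) has an optimal primal-dual pair $(x^*,\pi^*)$. We also assume that a number $\rho\ge1$ is given which bounds the absolute values of the entries of $\mathcal A,c,\xi,x^*$ and $\pi^*$. By duality, the cost of an $\varepsilon$-solution is within $\varepsilon(1+Vn\rho)$ of the optimum. Put

$$\lambda=\log_2(2Vn\rho/\varepsilon).$$

An *operation* is an exact addition, subtraction, multiplication, division, square root or comparison of real numbers, or the drawing of a random bit. The symbol $\tilde O$ hides powers of $\log(Vn\lambda)$ and constants that depend on $\delta$. "With high probability" means with probability at least $1-(Vn\lambda)^{-C}$, for any prescribed constant $C$.

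**Theorem 1.** *Fix $\delta>0$. For any tree and any matrices $A_v,B_v$, an $\varepsilon$-solution of (1) can be found with high probability in $\tilde O(V n^{\omega+\delta}\lambda)$ operations.*

Our main result goes below the matrix multiplication exponent.

**Theorem 2.** *For every $\delta>0$ there is an integer $b\ge1$ with the following property. Suppose that $T\ge2$, that $A_v=A$ and $B_v=B$ at every leaf $v$, and that $N\ge n^{2b}N'$. Then an $\varepsilon$-solution of (1) can be found with high probability in*

$$\tilde O(T\,N\,n^{2+\delta}\,\lambda)$$

*operations.*

The costs and right-hand sides in Theorem 2 are arbitrary, as are all matrices before period $T$. In the model of Birge [1982], suppose that period $t$ has $k_t\ge2$ realizations for $t=2,\dots,T$. Then $T\le1+\log_2N$ and $N'\le 2N/k_T$. The factor $T$ is therefore logarithmic, and it suffices that $k_T\ge 2n^{2b}$. This many realizations arise from $O(\log n)$ independent two-valued demands.

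Most earlier work on the repeated matrix builds on the decomposition of Van Slyke and Wets [1969]. Garstka and Rutenberg [1973] and Haugland and Wallace [1988] share bases among right-hand sides. Birge and Qi [1988] instead use the block structure to compute interior point steps, with one factorization per scenario in each step.

The best worst-case bounds that we know for (1) come from algorithms for linear programs of small treewidth. They apply, with width $O(n)$, once the linking variables have been copied along binary trees. The table lists the work per node, omitting logarithmic factors and, in the last line, the factor $T$. The last column uses the bound $\omega\le9/4$ of OpenAI [2026].

| Method | Work per node | Exponent of $n$ |
|---|---|---|
| Dong, Lee and Ye [2021] | $n^3$ | $3$ |
| Gu and Song [2022] | $n^{(\omega+3)/2}$ | $2.625$ |
| Theorem 1 | $n^{\omega+\delta}$ | $2.25+\delta$ |
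| Theorem 2, under its hypotheses | $n^{2+\delta}$ | $2+\delta$ |

For a single dense linear program of size $n$, the line of work begun by Cohen, Lee and Song [2019] has reached $n^{\omega+o(1)}$ operations (arXiv:2612.24403 [2026]). Unless $\omega=2$, the exponent in Theorem 2 is thus smaller than the best one known for solving a single scenario by itself, even with all earlier decisions given.

Several ingredients are borrowed.

- The self-dual system is that of Goldman and Tucker [1956]. Its algorithmic use goes back to Ye, Todd and Mizuno [1994].
- Alternating an elementary procedure with rescaling follows Chubanov [2015].
- Our elementary procedure is a relative of Douglas–Rachford splitting (Lions and Mercier [1979]). The paper arXiv:2612.24403 [2026] also works with a nonlinear fixed-point equation set up from one matrix inverse.
- Detecting large changes by sketches over dyadic time intervals, and representing vectors through a sparse factorization, come from van den Brand, Lee, Sidford and Song [2020] and Dong, Lee and Ye [2021].

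The algebraic results that we use are stated in Section 4.

## 2. A Multi-Rate Splitting Method

We first reduce (1) to $O(\lambda)$ instances of a simpler problem. Define a skew-symmetric matrix $M$ by

$$
M(x,\pi,\theta)=\big(\theta c-\mathcal A^{\top}\pi,\ \ \mathcal Ax-\theta\xi,\ \ \xi\cdot\pi-c\cdot x\big).
$$

Node $v$ *owns* the coordinates $(x_v,\pi_v)$. By adding variables with zero coefficients, we may assume that every node owns exactly $n$ coordinates and that $n$ is a perfect square. This changes $n$ by at most a constant factor. The order of $M$ is then $\nu=Vn+1$.

For a positive vector $a$, let $M_a=\operatorname{diag}(a)\,M\operatorname{diag}(a)$. An *improving pair* for $a$ is a pair $(d,d')$ such that

$$
d'=M_ad,\qquad d\ge-\tfrac12e,\qquad d'\ge-\tfrac12e,\qquad d+d'\ge\tfrac52e. \tag{3}
$$

**Proposition 1.** *An $\varepsilon$-solution can be obtained from $O(\lambda)$ improving pairs and $O(\nu\lambda)$ further operations.*

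*Proof.* Let $r=e-Me$, so that $\|r\|_\infty\le\nu\rho$. After $k$ rounds we shall have positive vectors $u,s$ with

$$s=Mu+r,\qquad u_is_i\ge2^k\quad\text{for all } i.$$

For $k=0$, take $u=s=e$. To perform a round, put $\gamma=2^{k/2}$ and $a_i=\sqrt{u_i/s_i}$. Find an improving pair for $a$, and replace $u_i$ by $u_i+\gamma a_id_i$ and $s_i$ by $s_i+\gamma d_i'/a_i$.

The equation $s=Mu+r$ is preserved. With $g_i=\sqrt{u_is_i}\ge\gamma$, the new values are $a_i(g_i+\gamma d_i)$ and $(g_i+\gamma d_i')/a_i$. They are positive, and their product is at least $\gamma^2(1+d_i)(1+d_i')$. The last two factors are each at least $1/2$ and have sum at least $9/2$, so their product is at least $2$. This completes the induction.

Let $u^*=(x^*,\pi^*,1)$. Then $u^*\ge0$ and $Mu^*\ge0$. By skew symmetry,

$$s_\theta\le u^*\cdot s+(Mu^*)\cdot u=u^*\cdot r\le\nu^2\rho^2.$$

Hence $u_\theta\ge2^k/(\nu\rho)^2$, and

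$$M(u/u_\theta)\ge-r/u_\theta\ge-2^{-k}(\nu\rho)^3e.$$

Once $2^k\ge(\nu\rho)^3/\varepsilon$, the $x$ and $\pi$ parts of $u/u_\theta$ satisfy (2). ■

Now fix $a$, and put

$$W=I+M_a,\qquad R=2W^{-1}-I.$$

The matrix $R$ is orthogonal because $M_a$ is skew-symmetric. Finding an improving pair amounts to finding a positive vector $\mu$ such that no entry of $|R\mu|$ exceeds the corresponding entry of $\mu$ by much.

We build $\mu$ gradually in an artificial time $\tau\in[0,K]$, where $K\le n$ is a positive integer parameter. Coordinate $i$ holds a value $w_i$, which it revises $\alpha_i$ times per unit of time. Define

$$
m_i=\max\{\beta,|w_i|\},\qquad \mu(\tau)=\int_0^\tau m,\qquad \zeta(\tau)=\int_0^\tau (Rm-w). \tag{4}
$$

The vector $\zeta$ measures how far $w$ has lagged behind $Rm$. A coordinate that lags too far will be *promoted*, which doubles its rate of revision. Let $z_i$ denote the change in $\zeta_i$ since the last promotion of $i$, or since time $0$ if there has been none.

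The constants are

$$E=2\beta^2\nu K,\qquad J=\lceil\log_2(1+E/K^2)\rceil,$$

where $\beta$ is the least positive integer for which $\beta\ge5(J+1)^2$. Thus $J=O(\log\nu)$ and $\beta=O(\log^2\nu)$.

A *window* is an interval $[(l-1)2^{-j},\,l2^{-j}]\subseteq[0,K]$, with $l$ an integer and $1\le j\le J$. We write $\Delta_I\zeta$ for the change in $\zeta$ over the window $I$.

**Algorithm 1.**

*Step 0.* Set $\tau=0$, $w=0$, and $\alpha_i=1$ for all $i$.

*Step 1.* Advance $\tau$ by $2^{-J}$, keeping $w$ fixed.

*Step 2.* Call coordinate $i$ *tested* if $\tau$ is an integer, or if $|\Delta_I\zeta_i|\ge K$ for some window $I$ ending at $\tau$. Promote every tested coordinate with $|z_i|\ge K$: double $\alpha_i$, and set $z_i=w_i=0$.

*Step 3.* For every $i$ such that $\alpha_i\tau$ is an integer, set $w_i=\alpha_iz_i/2$. If $\tau<K$, go to Step 1.

*Step 4.* Return

$$d=\frac5{2\beta K}W^{-1}\mu(K),\qquad d'=\frac5{2\beta K}\mu(K)-d.$$

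The orthogonality of $R$ limits both the motion of $\zeta$ and the number of promotions.

**Proposition 2.** *At every stage of Algorithm 1,*

$$
\int_0^\tau\|\dot\zeta\|^2+K^2\sum_i(\alpha_i-1)\le E. \tag{5}
$$

*In particular, $\alpha_i\le2^J$ for all $i$.*

*Proof.* We use induction on the steps. Suppose that $\alpha_i\le2^J$ at all times before $\tau$. Then every multiple of $1/\alpha_i$ has been one of the times visited by the algorithm.

Fix $i$, and cut $[0,\tau]$ at the times when $w_i$ is set. On each piece, $\alpha_i$ has a constant value $\alpha$, and the length $\ell$ of the piece is at most $1/\alpha$. If $z_i$ moves from $z^0$ to $z^1$ on the piece, then $w_i=\alpha z^0/2$ throughout it.

We have $m_i^2\le\beta^2+w_i^2$ and $(Rm)_i=w_i+\dot\zeta_i$. Integrating over the piece gives

$$
\begin{aligned}
\int\big(m_i^2-(Rm)_i^2\big)
&\le\beta^2\ell-\alpha z^0(z^1-z^0)-\int\dot\zeta_i^2\\
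&=\beta^2\ell-\frac\alpha2\big((z^1)^2-(z^0)^2\big)+\frac\alpha2(z^1-z^0)^2-\int\dot\zeta_i^2\\
&\le\beta^2\ell-\frac\alpha2\big((z^1)^2-(z^0)^2\big)-\frac12\int\dot\zeta_i^2 .
\end{aligned}
$$

The last step uses $(z^1-z^0)^2\le\ell\int\dot\zeta_i^2$ and $\alpha\ell\le1$.

Sum over all pieces and all coordinates. The left side vanishes, since $\|Rm\|=\|m\|$. The middle terms telescope between promotions, starting each time from $z_i=0$. A promotion from rate $\alpha$ leaves a term at most $-\alpha K^2/2$, and the stretch after the last promotion leaves a nonpositive term. The rates from which $i$ has been promoted sum to $\alpha_i-1$. Therefore

$$0\le\beta^2\nu\tau-\frac{K^2}2\sum_i(\alpha_i-1)-\frac12\int_0^\tau\|\dot\zeta\|^2.$$

This gives (5), including the promotions made at time $\tau$. It follows that $\alpha_i\le1+E/K^2\le2^J$, which continues the induction. ■

By (5) and the Cauchy–Schwarz inequality, for each $j$,

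$$
\sum_{I\text{ of length }2^{-j}}\|\Delta_I\zeta\|^2\le2^{-j}E. \tag{6}
$$

**Proposition 3.** *Algorithm 1 returns an improving pair. It visits $\tilde O(\nu)$ values of $\tau$ and makes at most $E/K^2=\tilde O(\nu/K)$ promotions. At non-integer times it sets entries of $w$ a total of $\tilde O(\nu)$ times.*

*Proof.* Consider $z_i$ just before Step 2 at time $\tau$. Let $\tau_0<\tau$ be the last time at which $i$ was tested, or $0$ if there is none. After the steps at time $\tau_0$ we had $|z_i|<K$.

Every coordinate is tested at integer times, so $[\tau_0,\tau-2^{-J}]$ has length less than $1$. It is therefore a union of at most $2J$ non-overlapping windows. None of these caused a test of $i$, so each changed $\zeta_i$ by less than $K$. By (6), the last step changed $\zeta_i$ by at most $(2^{-J}E)^{1/2}\le K$. Hence $|z_i|\le2(J+1)K$.

Coordinate $i$ is promoted at most $J$ times, so

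$$|\zeta_i(K)|\le2(J+1)^2K\le\tfrac25\beta K.$$

By (4) and $m\ge|w|$, at time $K$ we have

$$
2W^{-1}\mu=\int_0^K(m+w)+\zeta\ge\zeta,\qquad 2(\mu-W^{-1}\mu)=\int_0^K(m-w)-\zeta\ge-\zeta.
$$

Thus $d,d'\ge-e/2$. Also $d+d'\ge5e/2$, because $\mu(K)\ge\beta Ke$. Finally, $Wd=d+d'$ gives $d'=M_ad$. This proves (3).

The number of times visited is $K2^J\le2K+4\beta^2\nu$. The bound on promotions follows from (5).

At non-integer times, $w_i$ is set only for promoted coordinates. Apart from promotions, such a coordinate is set at most $K\alpha_i\le2K(\alpha_i-1)$ times, where $\alpha_i$ is its final rate. By (5), these numbers sum to at most $2E/K=\tilde O(\nu)$. ■

The matrix $W$ does not change during Algorithm 1. Moreover, the whole vector $w$ is revised only $K$ times, and only $\tilde O(\nu/K)$ coordinates ever need individual revision. The next two sections exploit these facts.

## 3. Implementation on a Tree

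A *block* is the set of coordinates owned by a node, or the single coordinate $\theta$. An *elimination tree* is a rooted tree on the blocks with the following property: for distinct blocks $u$ and $v$, $W_{uv}=0$ unless one is an ancestor of the other. The *path* of a block consists of the block and its ancestors. Let $H$ be the greatest number of blocks on a path. The scenario tree, with $\theta$ placed above its root, is an elimination tree with $H=T+1$.

Number the blocks in postorder. The symmetric part of $W$ is $I$, so all its Schur complements have positive definite symmetric parts. Block elimination therefore gives

$$W=LDU,$$

where $D$ is block diagonal and nonsingular, and $L$ and $U$ are unit block triangular. Put $F=D^{-1}L^{-1}$. If a vector $g$ is supported on one block, then $Fg$ and $g^{\top}U^{-1}$ are supported on the path of that block. Each has at most $nH$ nonzero entries.

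We store $f(\tau)=F\mu(\tau)$, and represent $\zeta$ by

$$
\zeta(\tau)=2U^{-1}f(\tau)-\int_0^\tau(m+w). \tag{7}
$$

The coordinates are divided into *groups* in one of two ways. For Theorem 1, $K=1$ and each group is a single coordinate. For Theorem 2, $K=\sqrt n$ and each group is a block. In both cases, $K$ times the number of groups is $O(\nu)$.

The factorization is used only through two kinds of *request*.

- **(R1)** Given $g$ supported on one block, return $Fg$ and $g^{\top}U^{-1}$.
- **(R2)** Given a group and a present or past time $\tau$, return the entries of $U^{-1}f(\tau)$ in that group.

**Proposition 4.** *With high probability, Algorithm 1 can be carried out with $\tilde O(\nu nH)$ operations and the following batches of requests. The requests in a batch are issued together, and those of kind (R2) refer to a common time.*

*(a) At each integer time, including $0$, there are $O(1)$ batches, with $\tilde O(1)$ requests for each group.*

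*(b) For each window $I$ there are two batches. Each has one request for each of at most $3\|\Delta_I\zeta\|^2/K^2$ groups.*

*(c) At each time there is one batch, with one request for each coordinate promoted for the first time. At a non-integer time, these coordinates lie in the groups named in (b) for the windows ending at that time.*

*Proof.* All the time-dependent quantities stored below are piecewise linear in $\tau$. For each scalar we keep the list of its breakpoints, values and slopes. Advancing time then costs nothing, and any past value can be read by binary search.

*Revisions.* At an integer time, we obtain all of $\zeta$ from (R2) and (7), and perform Steps 2 and 3. We then obtain the new slope $Fm$ of $f$ by splitting $m$ into groups and using (R1). Over all integer times, the work outside the requests is $\tilde O(\nu nH)$. The requests at time $K$ also supply the output of Step 4.

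When coordinate $i$ is first promoted, we request and store column $i$ of $F$ and row $i$ of $U^{-1}$. From then on, reading $z_i$ costs $\tilde O(nH)$ by (7). Changing the slope of $f$ after a change in $m_i$ has the same cost. The coordinates due for revision are found from lists kept for each rate. By Proposition 3, all revisions at non-integer times cost $\tilde O(\nu nH)$.

*A sketch.* It remains to find the tested coordinates at non-integer times. Let $G$ be a $p\times\nu$ matrix of independent random entries $\pm p^{-1/2}$. For any fixed vector $y$,

$$
\tfrac12\|y\|^2\le\|Gy\|^2\le\tfrac32\|y\|^2 \tag{8}
$$

except with probability $2e^{-\Omega(p)}$ (Achlioptas [2003]).

Order the groups consistently with the blocks. Repeated halving of this list gives a balanced binary tree of *ranges*. Algorithm 1 is deterministic, so its trajectory does not depend on $G$. Hence, for some $p=\tilde O(1)$, with high probability (8) holds for the restriction of every $\Delta_I\zeta$ to every range. We assume this event from now on.

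*Evaluating the sketch.* Let $G_{\le j}$ be $G$ with all columns after the $j$th group replaced by zeros. The sketch of a range over a window is a signed sum of four vectors of the form $G_{\le j}\zeta(\tau)$. We show that each of these can be computed in $\tilde O(nH)$ operations.

Let $\Gamma=GU^{-1}$, and let $v$ be the block containing group $j$. The columns of $G_{\le j}U^{-1}$ in a block $u$ depend only on the columns of $G_{\le j}$ in $u$ and its descendants. There are three cases.

- If $u$ precedes $v$, so do all its descendants. These columns then equal $\Gamma_u$, the corresponding columns of $\Gamma$.
- If $u$ follows $v$ and is not an ancestor of $v$, then all its descendants follow $v$. These columns are zero.
- Otherwise $u$ is on the path of $v$. We store these columns for each $j$.

The stored columns and $\Gamma$ are obtained at time $0$ as running sums over $j$. Each group requires $p$ requests (R1) and $O(pnH)$ operations.

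We also maintain two balanced trees of partial sums. One holds the vectors $\Gamma_uf_u(\tau)$, indexed by blocks. The other holds column $i$ of $G$ multiplied by $\int_0^\tau(m_i+w_i)$, indexed by coordinates. A change in one $w_i$ costs $\tilde O(nH)$ in these trees, and an integer time costs $\tilde O(\nu)$. By (7), $G_{\le j}\zeta(\tau)$ is obtained from one prefix sum in each tree and at most $H$ products of a stored $p\times n$ matrix with a block of $f(\tau)$.

*Searching.* At the end of a window $I$, start from the full range. Discard a range if its sketch has squared norm less than $K^2/2$. Otherwise examine its two halves, continuing down to single groups.

By (8), every group containing a coordinate with $|\Delta_I\zeta_i|\ge K$ survives. Also, the restriction of $\Delta_I\zeta$ to any surviving range has squared norm at least $K^2/3$. At most $3\|\Delta_I\zeta\|^2/K^2$ ranges therefore survive at each depth, and the same bound holds for the surviving groups. By (6) and Proposition 3, all the searches together evaluate $\tilde O(\nu)$ sketches.

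For each surviving group, we request its entries at both ends of $I$. These are the batches in (b). They determine exactly which coordinates are tested, and they give the values $z_i$ of those coordinates. By induction on time, the implementation follows the trajectory of Algorithm 1. ■

*Proof of Theorem 1.* Choose a node whose removal leaves components with at most $V/2$ nodes each. Make it the root of a new tree, and treat the components recursively. Place $\theta$ on top. Every edge of the scenario tree joins an ancestor to a descendant in the new tree. It is therefore an elimination tree, with $H\le\log_2V+2$.

Eliminating one block takes one inversion and $O(H^2)$ products of matrices of order at most $n$. Each block row of $U^{-1}$ and each block column of $F$ takes $O(H^2)$ further products. Thus $F$ and $U^{-1}$ can be written out in $\tilde O(Vn^{\omega+\delta})$ operations.

Take $K=1$, with single coordinates as groups. By Propositions 3 and 4 and by (6), there are $\tilde O(\nu)$ requests. Each concerns one coordinate and costs $\tilde O(n)$. An improving pair therefore costs $\tilde O(Vn^{\omega+\delta}+\nu n)=\tilde O(Vn^{\omega+\delta})$ operations. Now apply Proposition 1, with fresh random choices in each round. ■

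## 4. Sharing the Recourse Matrices

We now assume the hypotheses of Theorem 2. We use the scenario tree itself as the elimination tree, with $\theta$ on top, and take $K=\sqrt n$. Since $N'\le N$, we have $\nu=O(Nn)$.

We can no longer afford to invert a matrix at every leaf. Three published results allow us to avoid this.

**Fact A** (Lotti and Romani [1983]). For every $\delta>0$ there is an integer $b\ge1$ such that an $n\times n$ matrix can be multiplied by an $n\times n^b$ matrix in $O(n^{b+1+\delta})$ operations.

This is the integer $b$ of Theorem 2. Matrix multiplication exponents are invariant under permutation of the three dimensions, so the same bound holds for an $n\times n^b$ matrix times an $n^b\times n$ matrix. Consequently, in dimension $O(n)$, one matrix can be applied to $h$ vectors, or $h$ outer products can be summed, in

$$
O\big((h+n^b)\,n^{1+\delta}\big) \tag{9}
$$

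operations.

**Fact B** (Eberly et al. [2007], Theorem 2.1). Let $Z$ have order $n=\sigma\kappa$ and nonzero leading principal minors. Let $Y$ consist of $\kappa$ identity matrices of order $\sigma$, stacked vertically. Let $S$ be diagonal, with $\kappa$ indeterminates, each repeated $\sigma$ times consecutively. Put $\hat Z=SZS$. Then the determinant of

$$\mathcal K=[\,Y,\ \hat ZY,\ \dots,\ \hat Z^{\kappa-1}Y\,]$$

is a nonzero polynomial.

**Fact C** (Eberly et al. [2006], Section 3; [2007], Appendix A). Consider a nonsingular block Hankel matrix with $\kappa\times\kappa$ blocks of order $\sigma$. After $\tilde O(\sigma^3\kappa)$ operations of preprocessing, its inverse can be applied to a vector in $\tilde O(\sigma^2\kappa)$ operations.

For a node $v$, let $\partial v$ consist of $\theta$ and the coordinates of the parent of $v$, if there is one. Eliminating $v$ affects only the submatrix indexed by $\partial v$. For a leaf $v$, write $C_v=W_{v,\partial v}$. Then $W_{\partial v,v}=-C_v^{\top}$, and

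$$
D_v=W_{vv},\qquad U_{v,\partial v}=D_v^{-1}C_v,\qquad L_{\partial v,v}=-C_v^{\top}D_v^{-1}. \tag{10}
$$

A *leaf product* is the product of a vector with $D_v$, $C_v$ or the transpose of either. These matrices differ from leaf to leaf only through diagonal scalings and the column for $\theta$. A leaf product therefore consists of $O(1)$ products with $A$, $B$ or their transposes, and $O(n)$ other operations. It follows that any $h$ simultaneous leaf products have the cost (9), even if they belong to different leaves. This is the only place where the common matrices are used.

**Proposition 5.** *With high probability, $\tilde O(Nn^{2+\delta})$ operations suffice to do both of the following.*

*(i) Prepare the leaves so that any $h$ simultaneous linear systems, each with matrix $D_v$ or $D_v^{\top}$ for some leaf $v$, can be solved in $\tilde O((h+n^b)n^{3/2+\delta})$ operations.*

*(ii) Compute $D_u^{-1}$, $L_{\partial u,u}$ and $U_{u,\partial u}$ for every non-leaf node $u$, and compute $D_\theta$.*

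*Proof.* For a leaf $v$, the matrix $Z=D_v^{\top}D_v$ is positive definite, so Fact B applies. The determinant in Fact B has degree at most $2n^2$. Draw the indeterminates from a set of positive integers whose size is a sufficiently large polynomial in $Vn\lambda$. By the Schwartz–Zippel lemma, with high probability $\mathcal K$ is nonsingular in all the applications below.

(i) Take $\sigma=\kappa=\sqrt n$. The matrix $\mathcal K^{\top}\hat Z\mathcal K$ is nonsingular and block Hankel, with blocks $Y^{\top}\hat Z^iY$ for $1\le i\le2\kappa-1$. These blocks take $O(n)$ leaf products and $O(n^2)$ other operations. The preprocessing of Fact C takes $\tilde O(n^2)$ operations.

All leaves perform their products on the same schedule, so we run them side by side. By (9) and $N\ge n^b$, the total cost is $\tilde O(Nn^{2+\delta})$.

To solve a system, use

$$
Z^{-1}=S\,\mathcal K(\mathcal K^{\top}\hat Z\mathcal K)^{-1}\mathcal K^{\top}S,\qquad D_v^{-1}=Z^{-1}D_v^{\top},\qquad D_v^{-\top}=D_vZ^{-1}.
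$$

We apply $\mathcal K^{\top}$ by repeated multiplication by $\hat Z$, and we apply $\mathcal K$ by Horner's rule. One system thus takes $O(\sqrt n)$ leaf products and $\tilde O(n^{3/2})$ other operations. Running $h$ systems side by side gives (i).

(ii) Eliminating the leaves below one parent adds

$$
\sum_v C_v^{\top}D_v^{-1}C_v \tag{11}
$$

to the submatrix indexed by that parent and $\theta$. We compute this sum without forming any of its terms.

Apply Fact B again, now with $\sigma=1$ and new random numbers. The Krylov vectors of $\hat Z$ generated by $e$ then span $\mathbb R^n$. The matrix $\hat Z$ is self-adjoint in the inner product $y^{\top}\hat Zy'$. The Lanczos three-term recurrence in this inner product therefore produces an $n\times n$ matrix $\hat P$ with $\hat P^{\top}\hat Z\hat P=I$. It takes $O(n)$ leaf products and $O(n^2)$ other operations.

With $P_v=S\hat P$ we have $Z^{-1}=P_vP_v^{\top}$. Hence

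$$
C_v^{\top}D_v^{-1}C_v=(C_v^{\top}P_v)\,(C_v^{\top}D_vP_v)^{\top}.
$$

The two factors take $O(n)$ more leaf products. For all leaves together, the cost so far is $\tilde O(Nn^{2+\delta})$.

For a parent with $k$ leaves, (11) is now a sum of $kn$ known outer products. By (9) it costs $O((kn+n^b)n^{1+\delta})$. Summed over the parents, this is $O(Nn^{2+\delta}+N'n^{b+1+\delta})$.

The non-leaf nodes are then eliminated by ordinary Gaussian elimination, in $O(N'n^3)$ operations. Since $N\ge n^{2b}N'$, all these terms are $O(Nn^{2+\delta})$. ■

**Proposition 6.** *After this preparation, a batch of $h\ge1$ requests that concern $h'$ distinct blocks costs*

$$
\tilde O\Big(n^{3/2+\delta}\big(hT+n^b\sqrt{h'TN'}\big)\Big) \tag{12}
$$

*operations.*

*Proof.* A request (R1) is answered by substitution up the path of its block. A request (R2) is answered by substitution down that path. By (10), a request at a leaf needs $O(1)$ leaf products and $O(1)$ linear systems there. By Proposition 5, the work at the leaves is $\tilde O((h+n^b)n^{3/2+\delta})$.

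The number of non-leaf blocks on the paths is at most

$$\min\{h'(T+1),\,N'+1\}=O\big(\sqrt{h'TN'}\big).$$

Suppose that $h_u$ requests pass through such a block $u$. They all use the same $O(1)$ explicit matrices, so by (9) the work at $u$ is $\tilde O((h_u+n^b)n^{1+\delta})$. Since $\sum_uh_u\le h(T+1)$, summing gives (12). ■

The second term of (12) is an overhead that even a small batch must pay. The last step of the argument shows that (6) keeps its total small.

*Proof of Theorem 2.* We bound the cost of one improving pair. The preparation in Proposition 5 costs $\tilde O(Nn^{2+\delta})$. The operations counted in Proposition 4 number $\tilde O(\nu nT)=\tilde O(TNn^2)$. It remains to sum (12) over the nonempty batches.

The batches (a) contain $\tilde O(KV)$ requests in all. By (6) and Proposition 3, the batches (b) and (c) contain $O(E/K^2)$ requests. Since $K=\sqrt n$,

$$
\sum h=\tilde O(N\sqrt n). \tag{13}
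$$

Next consider $\sum\sqrt{h'}$. The batches (a), together with the batches (c) at integer times, contribute $O(K\sqrt V)=O(\sqrt\nu)$.

There are $K2^j$ windows of length $2^{-j}$. By the Cauchy–Schwarz inequality and (6), their batches (b) contribute at most

$$
2\left(K2^j\cdot\frac{3\cdot2^{-j}E}{K^2}\right)^{1/2}=2\sqrt{3E/K}=\tilde O(\sqrt\nu).
$$

This bound does not depend on $j$, and there are only $J$ lengths.

A batch (c) at a non-integer time concerns only blocks named in the batches (b) at that time. The square root is subadditive, so these batches contribute no more than the batches (b). Therefore

$$
\sum\sqrt{h'}=\tilde O(\sqrt{Nn}). \tag{14}
$$

By (12), (13) and (14), all the requests together cost

$$
\tilde O\Big(n^{2+\delta}\big(TN+n^b\sqrt{TNN'}\big)\Big).
$$

This is $\tilde O(TNn^{2+\delta})$, because $N\ge n^{2b}N'$. Proposition 1, with fresh random choices in each of its $O(\lambda)$ rounds, completes the proof. ■

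## 5. Summary

We have given a randomized method for multi-stage stochastic linear programs and bounded its cost in exact arithmetic. On an arbitrary scenario tree, its exponent per node is arbitrarily close to that of matrix multiplication. When the last-period matrices are common to all scenarios and that period branches widely enough, the exponent falls to $2+\delta$.

The gain has two sources. First, each round needs only about $\sqrt n$ linear solves per scenario on average, all with one fixed matrix. Second, the scenarios can share their matrix products and the formation of their combined Schur complement, even when they share no optimal basis.

The results are asymptotic. They rely on fast rectangular matrix multiplication and on exact Krylov computations, and we make no claim about rounding error or practical speed. We have also not shown that the exponent $2$ is optimal, since a scenario is described by only $O(n)$ numbers. It remains open whether Theorem 2 holds in the bit model, and whether it holds for trees with bounded branching.
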